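# A Short Proof of the Exactness of Convex Relaxation for Optimal Power Flow in Tree Networks without Voltage Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu, and Low gave four conditions, each sufficient for the second-order-cone relaxation of loss-minimizing optimal power flow to be exact in a tree network without voltage upper bounds. The conditions restrict reverse power flow, the resistance to reactance ratios, or both. We prove their theorem by one elementary exchange argument, valid for all four conditions and every tree with positive resistances and nonnegative reactances. Excess current on a line can be either removed, which lowers the loss, or moved one line toward the substation without raising the loss. The proof uses no multipliers, matrices, or iterative limits.

## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network. In the branch flow model of a tree network [2], its nonconvexity comes from one quadratic equality per line. Replacing these equalities by inequalities gives the second-order-cone relaxation (SOCR) of [3]. The main theorem of Gan, Li, Topcu, and Low [1] states that, when loss is minimized and voltages are bounded only from below, SOCR is exact in each of four situations. Flow directions here refer to the lossless approximation.

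- (i) Neither real nor reactive power flows toward the substation.
- (ii) Real power does not flow toward the substation, and the resistance to reactance ratio $r/x$ never falls as one moves away from it.
- (iii) Reactive power does not flow toward the substation, and $r/x$ never rises as one moves away from it.
- (iv) Consecutive lines have equal $r/x$.

Reference [1] proves this by showing that certain Lagrange multipliers are positive, using explicit voltage derivatives and a lemma for each condition. That proof is written for a network without branching, and the extension to trees is asserted.

Reference [4] gives a primal proof on trees under a condition, called C1, on products of $2\times2$ matrices; see also [5]. It tightens a slack line, recomputes the current on every upstream line, and controls the resulting nonlinear recursion through those products. Condition C1 covers many networks outside (i)–(iv), which we do not treat. However, (ii)–(iv) are recovered from it only under an extra bound on the reverse flow [4, Theorem 4]. Related sufficient conditions appear in [6] and in [7], which uses limits of monotone sequences. Reference [8] studies uniform $r/x$ through fixed-point iteration and convex relaxation. Recently, [9] recast the argument of [4] using multipliers and M-matrices.

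In this paper, we prove the full theorem of [1] by changing the current on at most two lines. We lower it on a slack line and, when needed, *raise* it on the preceding line. The second change cancels the first in any component of power that may flow in reverse. All upstream flows then change by the same vector, so there is no recursion to control. The loss need not strictly decrease, because it is enough that the slack moves toward the substation.

Several ingredients come from earlier work. Perturbing a slack line to contradict optimality is the strategy of [3], [4]. The comparison with lossless flows, and the observation that smaller flows give higher voltages, are used in [4, Lemma 1 and Claim 1]; we rederive both. The exchange itself is a primal counterpart of the proof of [1, Lemma 4], which compares the stationarity equations of two consecutive lines at the first vanishing multiplier. Our proof does not invoke any of these results.

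Section II sets up the problem, Section III states and proves the theorem, and Section IV traces the argument on three buses.

## II. THE OPF PROBLEM AND ITS RELAXATION

### A. Notation

The network is a tree on buses $0,\dots,N$, rooted at the substation, bus $0$. Its lines $(i,j)\in\mathcal L$ point away from the root. Bus $i$ has squared voltage magnitude $v_i$, with $v_0>0$ fixed, and line $(i,j)$ has squared current magnitude $\ell_{ij}$. We write loads, impedances, and sending-end power flows as vectors in $\mathbb R^2$:

$$s_j=(p_j,q_j),\qquad z_{ij}=(r_{ij},x_{ij}),\qquad S_{ij}=(P_{ij},Q_{ij}).$$

Loads may have either sign. Throughout, $r_{ij}>0$ and $x_{ij}\ge0$, as is implicit in [1], and $r_{ij}/x_{ij}:=+\infty$ if $x_{ij}=0$. The symbols $a\cdot b$, $|a|$, and $a\succeq b$ denote the inner product, the Euclidean norm, and componentwise inequality.

### B. The OPF Problem

For given loads $(p,q)$ and voltage lower bounds $\underline v$, the problem is as follows.

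**OPF$(p,q)$:** minimize the loss $\sum_{(i,j)\in\mathcal L}r_{ij}\ell_{ij}$ over $(S,\ell,v)$ subject to, for every $(i,j)\in\mathcal L$,

$$S_{ij}=z_{ij}\ell_{ij}+s_j+\sum_{k:(j,k)\in\mathcal L}S_{jk}, \tag{1}$$

$$v_j=v_i-2z_{ij}\cdot S_{ij}+|z_{ij}|^2\ell_{ij}, \tag{2}$$

$$v_j\ge\underline v_j, \tag{3}$$

$$\ell_{ij}=|S_{ij}|^2/v_i. \tag{4}$$

### C. The Second-Order-Cone Relaxation

**SOCR$(p,q)$** is the same problem with (4) replaced by

$$\ell_{ij}\ge|S_{ij}|^2/v_i. \tag{5}$$

Both (4) and (5) are understood to require $v_i>0$. A line is *slack* if (5) is strict on it. A *solution* means a global minimizer.

*Definition 1:* The relaxation is *exact* if each of its solutions is a solution of the unrelaxed problem.

A solution of the relaxation with no slack line is feasible for OPF$(p,q)$, and hence optimal for it. So we only have to rule out slack lines.

## III. EXACTNESS OF THE RELAXATION

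For $e=(i,j)\in\mathcal L$, let $S^{\rm lin}_e=(P^{\rm lin}_e,Q^{\rm lin}_e)$ be the sum of the loads at $j$ and all its descendants. This is the flow that (1) gives when $\ell=0$.

**Theorem 1** ([1, Theorem 1]): *In the setting of Section II, each of the following conditions implies that SOCR$(p,q)$ is exact:*

- *(i) $P^{\rm lin}\succeq0$ and $Q^{\rm lin}\succeq0$.*
- *(ii) $P^{\rm lin}\succeq0$, and $r_{ij}/x_{ij}\le r_{jk}/x_{jk}$ for all $(i,j),(j,k)\in\mathcal L$.*
- *(iii) $Q^{\rm lin}\succeq0$, and $r_{ij}/x_{ij}\ge r_{jk}/x_{jk}$ for all $(i,j),(j,k)\in\mathcal L$.*
- *(iv) $r_{ij}/x_{ij}=r_{jk}/x_{jk}$ for all $(i,j),(j,k)\in\mathcal L$.*

As in [1], the theorem extends to controllable loads and more general costs.

**Corollary 1:** *Let $(p,q)$ be a variable ranging over any set $\Omega$, and let the objective be $f(\sum r_{ij}\ell_{ij})+g(p,q)$, with $f$ strictly increasing and $g$ arbitrary. If every point of $\Omega$ satisfies one of (i)–(iv), the relaxation is exact. In particular, it is exact if $\Omega$ is a box whose lower corner $(\underline p,\underline q)$ satisfies one of (i)–(iv).*

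*Proof:* A solution with loads $(p,q)$ also solves SOCR$(p,q)$, so it satisfies (4) by Theorem 1. The last assertion holds because $S^{\rm lin}$ is nondecreasing in the loads. ■

*Proof of Theorem 1:* Any $\ell$ determines $S$ through (1), and then $v$ through (2). Summing (1) over a subtree, and substituting $z_{ij}\ell_{ij}$ from (1) into (2), we get

$$S_e=S^{\rm lin}_e+\sum_{h\text{ equal to or downstream of }e}z_h\ell_h, \tag{6}$$

$$v_i-v_j=z_{ij}\cdot\Big(S_{ij}+s_j+\sum_{k:(j,k)\in\mathcal L}S_{jk}\Big). \tag{7}$$

Suppose some solution has a slack line. Among all solutions and all their slack lines, choose $(S,\ell,v)$ and $(j,k)$ so that the path $\Pi$ from bus $0$ to bus $j$ has the fewest lines.

*The exchange.* If $j=0$, put $t=0$ and $d=z_{jk}$. Otherwise let $(i,j)$ be the last line of $\Pi$, and put $d=z_{jk}-tz_{ij}$ with $t\ge0$ as follows.

| Condition | $t$ | $d=(d_P,d_Q)$ |
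|---|---|---|
| (i) | $0$ | $(r_{jk},\ x_{jk})$ |
| (ii) | $x_{jk}/x_{ij}$ (or $0$ if $x_{jk}=0$) | $(r_{jk}-tr_{ij},\ 0)$ |
| (iii) | $r_{jk}/r_{ij}$ | $(0,\ x_{jk}-tx_{ij})$ |
| (iv) | $r_{jk}/r_{ij}$ | $(0,\ 0)$ |

In each case the hypothesis gives $d\succeq0$ and, for all $e\in\Pi$,

$$d_P>0\ \Rightarrow\ P^{\rm lin}_e\ge0,\qquad d_Q>0\ \Rightarrow\ Q^{\rm lin}_e\ge0. \tag{8}$$

Since $(j,k)$ is slack, there is an $\varepsilon>0$ with

$$\ell_{jk}-\varepsilon\ge|S_{jk}-\varepsilon z_{jk}|^2/v_j. \tag{9}$$

Lower $\ell_{jk}$ by $\varepsilon$ and, if $j\ne0$, raise $\ell_{ij}$ by $t\varepsilon$. Call the result $\ell'$, and define $S',v'$ from it by (1)–(2). By (6), the flow falls by $\varepsilon z_{jk}$ on $(j,k)$, falls by $\varepsilon d$ on every line of $\Pi$, and is unchanged elsewhere.

*Feasibility.* Since $S'\preceq S$, no voltage drop (7) increases. As $v_0$ is fixed, $v'\succeq v$. This gives (3) and, with (9), it gives (5) on $(j,k)$.

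Also $\ell'\succeq0$ by (5) and (9), so $S'\succeq S^{\rm lin}$ by (6). Hence, by (8), any flow component that falls on $\Pi$ remains nonnegative, so its absolute value falls. Every line $(a,b)\ne(j,k)$ therefore satisfies

$$\ell'_{ab}\ \ge\ \ell_{ab}\ \ge\ |S_{ab}|^2/v_a\ \ge\ |S'_{ab}|^2/v'_a. \tag{10}$$

Thus $(S',\ell',v')$ is feasible.

*Contradiction.* The loss has fallen by $\varepsilon d_P\ge0$. If $t=0$, then $d_P=r_{jk}>0$, contradicting optimality. If $t>0$, the new point is again a solution, and the first inequality in (10) is strict on $(i,j)$. So $(i,j)$ is slack, contradicting the choice of $(j,k)$. ■

## IV. CASE STUDY

A small example shows why a current has to be raised. Take the path $0\to1\to2$ with

$$z_{01}=z_{12}=(\tfrac12,\tfrac12),\quad s_1=(-2,-2),\quad s_2=(0,0),\quad v_0=\underline v_1=\underline v_2=1.$$

Condition (iv) holds. Put $L=\ell_{01}+\ell_{12}$, so that the loss is $L/2$. Equations (1)–(2) give $v_1=5-\ell_{01}/2-\ell_{12}$ and $v_2=v_1-\ell_{12}/2$, and (5) reads

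$$\ell_{01}\ge(4-L)^2/2,\qquad \ell_{12}\ge\ell_{12}^2/(2v_1).$$

At the feasible point $\ell=(1/2,\,5/2)$, only line $(1,2)$ is slack. Lowering $\ell_{12}$ alone is infeasible, because it strengthens the reverse flow on the tight line $(0,1)$. The exchange instead keeps $S_{01}$ fixed and moves the slack to $(0,1)$, where it can be removed.

| Step | $(\ell_{01},\ell_{12})$ | $(v_1,v_2)$ | Loss | Slack line |
|---|---|---|---|---|
| Start | $(1/2,\ 5/2)$ | $(9/4,\ 1)$ | $3/2$ | $(1,2)$ |
| Move, $t=1$, $\varepsilon=5/2$ | $(3,\ 0)$ | $(7/2,\ 7/2)$ | $3/2$ | $(0,1)$ |
| Remove, $t=0$, $\varepsilon=1$ | $(2,\ 0)$ | $(4,\ 4)$ | $1$ | none |

The last point is optimal, since $L\ge\ell_{01}\ge(4-L)^2/2$ forces $L\ge2$.

On this network, condition C1 of [4] requires both components of

$$z_{12}-\frac{2}{\underline v_1}\big((2,2)\cdot z_{12}\big)\,z_{01}=(-\tfrac32,-\tfrac32)$$

to be positive, so it fails. Theorem 1 is therefore not a special case of the C1 criterion.

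## V. CONCLUSION

We have proved the exactness theorem of [1], for tree networks without voltage upper bounds, directly from the branch flow equations. Its four conditions serve one purpose: they allow slack to be removed at a strict gain, or passed to the preceding line at no cost. At the substation it can always be removed, so no solution has a slack line.
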